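\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\Var{{\rm Var}}
\def\TV{{\rm TV}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\def\cH{{\mathcal H}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}

\title{Which Motifs Can Be Learned from a Single Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks formed by superposing randomly placed copies of small graphs, or `motifs,' with single edges among them. Javadi and Montanari asked when such a network can be told apart from an Erd\H{o}s-R\'enyi graph. We ask what can be learned about the motifs themselves.

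First we determine, up to constant factors, the Hellinger distance between any two such models. The result holds for motifs of bounded size, from sparse to dense graphs, under a regularity condition that is automatic when the planted copies are noisy. It is a square-root law: the number of planted copies of a pattern can be learned to within the square root of its total number of occurrences, accidental ones included, and two models that agree to better than this accuracy are indistinguishable. An explicit polynomial-time estimator attains the bound.

Next we allow the rest of the network to be arbitrary. We prove that $G(n,q)$ is, up to vanishing total variation, the union of $m$ random copies of $H$ and an \emph{independent} graph, as long as $m$ is below the expected count of the rarest subgraph of $H$ by logarithmic factors. Not knowing the background therefore squares the number of copies needed for detection. This result extends to motifs of size $n^{o(1)}$, with subpolynomial losses.
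\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of motif analysis is to find the building blocks of a network. Following Milo et al.~\cite{milo}, one counts small subgraphs and reports those that occur more often than in a randomized network. It has long been objected that such an excess need not come from the reported motif \cite{artzy}. A subgraph can be frequent because it lies inside another motif, because other motifs assemble it by accident, or because the rest of the network does not follow the null model.

Javadi and Montanari \cite{jm} proposed a model in which these matters can be studied: $m$ copies of a graph $H$ are planted at random in an Erd\H{o}s-R\'enyi graph $G(n,q)$. For $H$ and $q$ fixed, they showed that the copies become detectable at $m=n^{1+o(1)}$. The test that achieves this counts edges. It says nothing about the shape of $H$, and it requires the law of the background to be known exactly. This paper addresses both points.

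A \emph{pattern} is a graph, up to isomorphism, with at least one edge and no isolated vertex. It need not be connected. We write $\cH_k$ for the set of patterns with at most $k$ vertices, and always assume $k\le n$.

\begin{definition}
Given $\mu:\cH_k\to[0,\infty)$, the \emph{motif model} $\P_\mu$ is the law of the following graph $G$ on $[n]$. Independently for each $H\in\cH_k$, draw a ${\rm Poisson}(\mu(H))$ number of independent, uniformly random copies of $H$. Let $G$ be the union of all these copies.
\end{definition}

The single edge $K_2$ is one of the motifs. It contributes a background $G(n,q)$ with $q=1-\exp(-\mu(K_2)/\binom n2)$. With one further motif we obtain the model of \cite{jm}, with a Poisson number of copies. Let $N(F;H)$ be the number of subgraphs of $H$ isomorphic to $F$. We attach two numbers to each pattern $F$:
\begin{align}
M_F(\mu)\equiv\sum_{H}\mu(H)\,N(F;H)\,,\qquad N_F(\mu)\equiv\E_\mu N(F;G)\,.
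\end{align}
The first is the expected number of \emph{planted} copies of $F$, namely those lying inside a single planted motif. The second counts \emph{all} copies, and is often larger by a power of $n$. The numbers $M_F$ determine $\mu$, since the linear system defining them is triangular.

As in \cite{jm}, two sequences of laws are \emph{strongly distinguishable} if their total variation distance tends to $1$, and \emph{weakly distinguishable} if it stays bounded away from $0$. We consider three questions.
\begin{itemize}
\item When can two motif models be distinguished from a single graph, and which features of the motifs matter?
\item Can those features be estimated optimally in polynomial time?
\item How many copies of a motif are needed to detect it when the rest of the network is arbitrary?
\end{itemize}

Our results are as follows.
\begin{enumerate}
\item Section \ref{sec:stat} shows that the Hellinger distance between two regular motif models is, up to constants and truncation at $1$,
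\begin{align}
\rho(\mu,\mu')\equiv\max_{F\in\cH_k}\frac{|M_F(\mu)-M_F(\mu')|}{\sqrt{N_F(\mu)+N_F(\mu')}}\,,\label{eq:rho}
\end{align}
where $0/0=0$. Neither model needs to be close to an Erd\H{o}s-R\'enyi graph. The motifs may overlap heavily and may supply most of the edges.
\item Section \ref{sec:est} gives a closed-form estimator of $M_F$ with error $O(\sqrt{N_F})$. It uses only subgraph counts and needs no knowledge of $\mu$. Hence there is no gap between statistical and computational limits for these models.
\item Section \ref{sec:arb} treats an arbitrary background. Let $\Phi=\min_{F\subseteq H}N_F$ be computed under the null model. With a known background, $H$ is detectable from about $\sqrt\Phi$ copies. With an arbitrary one, the threshold is $\Phi$ up to logarithmic factors. For fixed $H$ and $q$ it moves from $n$ to $n^2$.
\end{enumerate}

Thus detecting that something was planted and identifying what was planted are governed by different features. In a dense graph with $o(n^2)$ planted copies of bounded size, the only features of the motifs that can be learned are their total numbers of edges, two-edge paths and triangles.

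\subsection{Related work}

The detection of a general planted subgraph against an Erd\H{o}s-R\'enyi null has advanced considerably since \cite{jm}. Yu, Zadik and Zhang \cite{yzz} identified the best constant-degree tests. Elimelech and Huleihel \cite{eh} obtained statistical and low-degree thresholds for dense graphs and bounds for sparse ones, and in \cite{eh2} studied an adversary who deletes edges outside the planted copy. Addario-Berry et al.~\cite{aalrs} treated matchings and spanning trees when the expected edge count is matched. Brennan, Bresler and Nagaraj \cite{bbn} determined when a union of random cliques is close to an Erd\H{o}s-R\'enyi graph. The null model in these works is, or is derived from, a product measure. Lower bounds for testing one planted model against another have been developed for low-degree polynomials \cite{rswy,sgsw}. Ours hold for all tests.

Unions of random motifs were studied as random graphs in \cite{bjr,amp}. The closest statistical work is that of Chandrasekhar and Jackson \cite{cj}, who call them subgraph generated models. They prove identifiability, and give consistent estimators from a single network when accidental copies are negligible, and for the model with edges and triangles. We are not aware of earlier optimal rates, or of lower bounds, for general families of motifs.

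Our estimator is related to signed subgraph counts \cite{bder} and to graph cumulants \cite{bgmp}. The inversion formula behind it appears in the work of Forsstr\"om, Gantert and Steif \cite{fgs}. Both directions of the square-root law use the Fock space identity for Poisson processes \cite{lp}. Expanding in the hidden variables, rather than the observed ones, is also the approach of Sohn and Wein \cite{sw} to low-degree estimation.

The quantity $\Phi$ is familiar as the exponent in Janson's inequality \cite{jlr}. Riordan \cite{riordan} and Heckel \cite{heckel} coupled independent random cliques inside $G(n,q)$, and quiet planting \cite{kvwx} seeks graphs that contain a given structure while looking random to efficient tests. In those settings the rest of the graph may depend on the planted part. We need it to be independent. We obtain it by exact deconvolution, and prove positivity by the induction that underlies the Lov\'asz local lemma, in the form due to Shearer \cite{shearer} and Scott and Sokal \cite{ss}.

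\subsection{Notations}

We identify a set of edges with the graph it spans and with its pattern. We write $v(F)$ and $e(F)$ for the numbers of vertices and edges. In minima and conditions over $F\subseteq H$, the subgraph $F$ is nonempty. The set of copies of $F$ in the complete graph on $[n]$ is $\cC(F)$, and $n_F=|\cC(F)|$. Thus $\binom n{v(F)}\le n_F\le n^{v(F)}$. We write $\pi\vdash F$ if $\pi$ is a partition of the edges of $F$ into nonempty blocks.

The Hellinger distance is $h(\P,\P')=\|\sqrt{\P}-\sqrt{\P'}\|_2$. It satisfies $h^2/2\le\TV\le h$, and $h^2$ is subadditive over independent samples. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k$ and on the parameter $\kappa$ defined below.

\section{Statistical limits on motif identification}
\label{sec:stat}

We first define the models to which the law applies. Let
\begin{align}
A_F(\mu)\equiv n^{v(F)}\max_{\pi\vdash F}\prod_{B\in\pi}\frac{\mu(B)}{n^{v(B)}}\,.\label{eq:A}
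\end{align}
Up to constants, this is the expected number of ways in which entire planted motifs fit together, without sharing edges, to form a copy of $F$.

\begin{definition}
Let $\kappa\ge1$. We say that $\mu$ is \emph{$\kappa$-bounded} if $M_{K_2}(\mu)\le\kappa\binom n2$. It is \emph{$\kappa$-regular} if in addition $\mu(H)\le\kappa A_T(\mu)$ whenever $T\subseteq H$.
\end{definition}

Boundedness says only that the edge probability is at most $1-e^{-\kappa}$. Regularity says that each fragment of a motif also occurs on its own. A bounded model is regular, with a larger constant, in each of the following cases.
\begin{enumerate}
\item[(i)] \emph{Smaller motifs are not rarer:} $\mu(H)\lesssim\mu(T)$ for $T\subseteq H$. Use the partition with one block.
\item[(ii)] \emph{The copies are noisy.} Start from any $\mu_0$, and delete each edge of each planted copy independently with a fixed probability $\delta\in(0,1)$. This gives the motif model
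\[
\mu(T)=\sum_H\mu_0(H)N(T;H)(1-\delta)^{e(T)}\delta^{e(H)-e(T)},
\]
which satisfies (i) with constant $(2/\delta)^{\binom k2}$.
\item[(iii)] \emph{The copies do not outnumber the background:} $\mu(H)\lesssim n^{v(T)}q^{e(T)}$ for $T\subseteq H$. Use the partition into single edges. In this case $N_F\asymp n^{v(F)}q^{e(F)}$ for every $F$, by Eq.~\eqref{eq:NA} below.
\end{enumerate}

The following theorem is our first main result.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $k$ and $\kappa$, such that for all $n\ge k$ and all $\kappa$-regular $\mu,\mu'$ on $\cH_k$,
\begin{align}
c\,\min\{1,\rho(\mu,\mu')\}\le h(\P_\mu,\P_{\mu'})\le C\,\rho(\mu,\mu')\,.
\end{align}
In particular, for $k,\kappa$ fixed and $n\to\infty$, the two models are weakly distinguishable if and only if $\liminf\rho>0$. Further, they are strongly distinguishable, by a polynomial-time test, if $\rho\to\infty$.
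\end{theorem}

\begin{remark}
The lower bound and the test need only boundedness. The upper bound can fail without regularity, see Example \ref{ex:irregular}.
\end{remark}

\begin{remark}
Since $M_F\lesssim M_{K_2}\asymp N_{K_2}$, a pattern plays no role in \eqref{eq:rho} if it occurs much more often than the square of the number of edges. In dense graphs $N_F\asymp n^{v(F)}$. Patterns on five or more vertices are then irrelevant, and so are those on four vertices when $o(n^2)$ motifs other than edges are planted.
\end{remark}

The procedure of \cite{milo} controls for the counts of smaller subgraphs before declaring $H$ a motif. The next statement gives the limit of that kind of inference. It replaces some fragments of $H$ by $m$ entire copies, leaving all other planted counts unchanged. Here $\one_T$ is the indicator of the pattern $T$.

\begin{corollary}\label{cor:trade}
Let $\mu$ be $\kappa$-regular, let $H\in\cH_k$ have at least two edges, and assume $\mu(T)\ge2^{e(H)+1}m$ for all $T\subsetneq H$. Define
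\[
\mu'=\mu+m\sum_{\emptyset\ne T\subseteq E(H)}(-1)^{e(H)-|T|}\,\one_T\,.
\]
Then $M_H(\mu')=M_H(\mu)+m$, and $h(\P_\mu,\P_{\mu'})\asymp\min\{1,m/\sqrt{N_H(\mu)+m}\}$.
\end{corollary}

The constants in Theorem \ref{thm:main} grow quickly with $k$. For the exact model of \cite{jm}, an elementary bound covers large motifs as well. Let $\Q_{H,m}$ be the law of the union of $G(n,q)$ and exactly $m$ independent random copies of $H$, and let $d(H)=\max_{F\subseteq H}e(F)/v(F)$.

\begin{proposition}\label{prop:large}
For all patterns $H,H'$ on at most $n$ vertices,
\begin{align}
\TV(\Q_{H,m},\Q_{H',m})^2\le\frac{m^2}4\sum_F\frac{(N(F;H)-N(F;H'))^2}{n_F}\Big(\frac{1-q}q\Big)^{e(F)}.\label{eq:hybrid}
\end{align}
In particular, fix $q,\eps\in(0,1)$. Suppose that $H_n,H_n'$ have $n^{o(1)}$ vertices, that $d(H_n)$ and $d(H_n')$ are at most $(1-\eps)\log n/\log(1/q)$, and that $m\le n^{2-\eps}$. If the two motifs have the same numbers of edges, two-edge paths and triangles, then $\TV(\Q_{H_n,m},\Q_{H_n',m})\to0$.
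\end{proposition}

The density condition is essentially the one under which a single copy is undetectable in \cite{jm}. Appendix \ref{app:ex} contains several examples.

\section{A computationally efficient estimator}
\label{sec:est}

For a set $T$ of vertex pairs, let $a(T)=\P_\mu(T\cap G=\emptyset)$. Then $-\log a(T)$ is the expected number of planted motifs that meet $T$. By inclusion-exclusion, for any $S\in\cC(F)$,
\begin{align}
M_F=n_F\sum_{T\subseteq S}(-1)^{|T|}\log a(T)\,.\label{eq:inv}
\end{align}
The empirical version of $a(T)$ is a subgraph density of the complement graph $\overline G$. We therefore set $\widehat a(T)=N(T;\overline G)/n_T$ and
\begin{align}
\widehat M_F\equiv n_F\sum_{\emptyset\ne T\subseteq E(F)}(-1)^{|T|}\log\widehat a(T)\,,\label{eq:est}
\end{align}
with $\widehat M_F=0$ if some $\widehat a(T)$ vanishes. For fixed $F$ this takes $O(n^{v(F)})$ operations. If $r$ independent graphs are available, we average each $\widehat a(T)$ over them before taking logarithms.

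\begin{theorem}\label{thm:est}
For every pattern $F$, $\kappa\ge1$ and $\eps>0$ there is a constant $C=C(F,\kappa,\eps)$ with the following property. Let $v(F)\le k\le n$, let $\mu$ be $\kappa$-bounded on $\cH_k$, and let $r\ge1$ satisfy $rn^2\ge Ck^2$. Then, with probability at least $1-\eps$,
\begin{align}
|\widehat M_F-M_F(\mu)|\le C\sqrt{k^{v(F)}N_F(\mu)/r}\,.
\end{align}
\end{theorem}

\begin{remark}
The estimator does not use $q$, $k$, or the list of motifs present. Its error is often far below the standard deviation of the raw count $N(F;G)$, because the fluctuations of the separate terms in \eqref{eq:est} cancel. For $k$ fixed and $r=1$, Corollary \ref{cor:trade} shows that no estimator does better by more than a constant factor, as soon as each proper fragment of $F$ is planted at least of order $\sqrt{N_F}$ times.
\end{remark}

\section{The case of an arbitrary background}
\label{sec:arb}

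So far the whole graph followed a motif model. We now keep the null model $\P_0$, and under the alternative assume only that the copies of $H$ are placed at random. Let $\Pi_{H,m}$ be the union of exactly $m\ge1$ independent, uniformly random copies of $H$.

\begin{definition}
The copies are \emph{robustly detectable} against $\P_0$ if some test accepts $G\sim\P_0$ with probability $1-o(1)$ and rejects $G_0\cup\Pi_{H,m}$ with probability $1-o(1)$, uniformly over all graphs $G_0$ on $[n]$. They are \emph{concealable} if there is a random graph $G_0$, independent of $\Pi_{H,m}$, such that the law of $G_0\cup\Pi_{H,m}$ is at total variation distance $o(1)$ from $\P_0$.
\end{definition}

When the copies are concealable, no test does asymptotically better than guessing. The background is chosen without seeing the copies, yet it must cancel their effect on every statistic. Our second main result says that this can be done almost until some subgraph of $H$ becomes too numerous.

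\begin{theorem}\label{thm:ER}
Let $\P_0$ be the law of $G(n,q_n)$, with $q_n>0$ and $\limsup q_n<1$. Let $H_n$ be any pattern on $k_n\le n/2$ vertices, and define $\Phi_n(x)=\min_{F\subseteq H_n}x^{v(F)}q_n^{e(F)}$.
\begin{enumerate}
\item[(a)] If $m_n/\Phi_n(n)\to\infty$, then $m_n$ copies of $H_n$ are robustly detectable.
\item[(b)] If $m_n\le\Phi_n\big(n/(k_n\log n)^3\big)$, then they are concealable.
\end{enumerate}
\end{theorem}

For $k_n=n^{o(1)}$ the two conditions agree up to replacing $n$ by $n^{1-o(1)}$, for all densities and multiplicities. For a fixed motif, the same holds against every regular null model.

\begin{theorem}\label{thm:general}
Fix $k$, $\kappa$ and $H\in\cH_k$. Let $\P_0=\P_{\mu_n}$ with $\mu_n$ $\kappa$-regular on $\cH_k$, and let $\Phi=\min_{F\subseteq H}N_F(\mu_n)$. Then $m_n$ copies of $H$ are robustly detectable if $m_n/\Phi\to\infty$, and concealable if $m_n\le\Phi/(\log n)^{k+2}$.
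\end{theorem}

\begin{remark}
For comparison, let the background be known and $m\le\Phi$. Then $\mu+m\one_H$ is regular, and $\rho(\mu,\mu+m\one_H)\asymp m/\sqrt\Phi$ by Eq.~\eqref{eq:NA}. So Theorem \ref{thm:main} puts the threshold at $\sqrt\Phi$.
\end{remark}

\begin{remark}\label{rmk:exact}
If the number of copies is Poisson with mean at most $\binom n2q^{e(H)}/(4e(H)^2)$, the proof gives a background for which the union has \emph{exactly} the law of $G(n,q)$. For $H$ and $q$ fixed, the threshold is therefore of order $n^2$. In sparse graphs the logarithmic factors cannot be replaced by a constant depending only on $H$, see Example \ref{ex:books}. We have not determined their optimal power, nor the threshold for motifs of polynomial size.
\end{remark}

\appendix

\section{Examples}
\label{app:ex}

\begin{example}
The cube and the M\"obius ladder on eight vertices are both cubic and triangle-free. For $q$ fixed, either is detectable from $m\gg n$ copies \cite{jm}. All terms with $v(F)\le3$ vanish in \eqref{eq:hybrid}, so the two cannot be told apart for any $m=o(n^2)$.
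\end{example}

\begin{example}
Let $1/n\le q\le1/2$ and fix $\ell\ge3$. In $G(n,q)$, plant on average either $2m$ cycles of length $\ell$ or $m$ cycles of length $2\ell$. Assume $m\le(nq)^\ell$ and $m=o(n^2q)$, so that case (iii) applies. Paths with fewer than $\ell$ edges have equal planted counts. Disconnected patterns have $N_F\gtrsim(n^2q)^2$. The remaining ones have $N_F\gtrsim(nq)^\ell$, and the $\ell$-cycle attains this order. Hence
\[
\rho=\Theta\big(m/(nq)^{\ell/2}\big)+o(1)\,.
\]
For $\ell=6$ and $q=n^{-1/2}$, the cycles are detectable from $m\gg n^{3/4}$ copies. Their length cannot be learned while they supply a vanishing fraction of the edges.
\end{example}

\begin{example}
Let $\mu(K_2)=nD$ and $\mu(K_3)=t$, with $1\le D\le n$ and $t\le nD/6$. This model is regular. It has $N_{K_3}\asymp t+D^3$, and of order $nD^2\gtrsim t+D^3$ two-edge paths. By Theorem \ref{thm:est}, $t$ can be estimated with vanishing relative error when $t\gg D^{3/2}$, although almost all triangles are accidental for $t\ll D^3$. Doubling $t$ while keeping $M_{K_2}$ fixed gives $\rho\asymp t/\sqrt{t+D^3}$, so this is impossible when $t\ll D^{3/2}$.
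\end{example}

\begin{example}\label{ex:irregular}
Let $\mu=\sqrt n\,\one_{K_3}$ and $\mu'=\mu+(\log n)\one_{K_2}$. Then $\rho\to0$. Under $\mu$ every edge lies in a triangle, while under $\mu'$ there is an isolated edge with high probability. So Theorem \ref{thm:main} needs some form of regularity.
\end{example}

\begin{example}\label{ex:books}
Fix $j\ge2$ and let $q=n^{-\alpha}$ with $1/2<\alpha<(j+2)/(2j+1)$. The rarest subgraph of $K_3$ is $K_3$ itself. We show that if $m$ triangles are concealable, then $m\le(1+o(1))N_{K_3}/j$.

Let $p(G)$ count the non-adjacent pairs with at least $j-1$ common neighbors, and $b(G)$ the edges with at least $j$. Put $y=nq^2\to0$ and
\[
p_*=\binom n2\frac{y^{j-1}}{(j-1)!}\,,\qquad b_*=\binom n2\frac{qy^j}{j!}\,.
\]
Then $b_*\to\infty$ and $p_*\gg nq$. By first and second moments of subgraph counts \cite[Chapter 3]{jlr}, with high probability $G(n,q)$ has $p\sim p_*$, $b\sim b_*$, degrees $O(nq)$ and codegrees $O(1)$. Call such a graph typical. Changing three edges changes $p$ by $O(nq)$ and $b$ by $O(1)$, so it preserves typicality with slightly larger tolerances.

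Let $G=G_0\cup X_1\cup\dots\cup X_m$ conceal the triangles $X_i$, and let $G^{(i)}$ be the same union without $X_i$. Then $G^{(i)}$ is independent of $X_i$, and is typical with probability $1-o(1)$. Call an edge of $X_i$ new if it is counted by $p(G^{(i)})$ and the third vertex of $X_i$ is not already a common neighbor of its ends. Given a typical $G^{(i)}$, the expected number of new edges of $X_i$ is $(3+o(1))p_*/\binom n2$. New edges are distinct and are counted by $b(G)$, which is $(1+o(1))b_*$ if any $G^{(i)}$ is typical. Summing over $i$ gives $3mp_*/\binom n2\le(1+o(1))b_*$, as claimed.
\end{example}

\section{Proofs: Statistical limits}

Under $\P_\mu$, each edge set $X$ on at most $k$ vertices is planted an independent Poisson number of times, with mean $\lambda(X)=\mu(X)/n_X$. For $S\ne\emptyset$ let
\[
\Lambda(S)=\sum_{X\supseteq S}\lambda(X)=M_S/n_S\,.
\]
If $\mu$ is $\kappa$-bounded then $\Lambda(S)\le\kappa$. We begin by computing $N_F$.

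\begin{lemma}\label{lem:count}
If $\mu$ is $\kappa$-bounded, then for every nonempty edge set $S$,
\begin{align}
(1+\kappa)^{-|S|}\max_{\pi\vdash S}\prod_{B\in\pi}\Lambda(B)\le\P_\mu(S\subseteq G)\le\sum_{\pi\vdash S}\prod_{B\in\pi}\Lambda(B)\,.\label{eq:cover}
\end{align}
If $\mu$ is $\kappa$-regular, then for every $F\in\cH_k$,
\begin{align}
N_F\asymp n^{v(F)}\max_{\pi\vdash F}\prod_{B\in\pi}\frac{M_B}{n^{v(B)}}\asymp A_F\,.\label{eq:NA}
\end{align}
\end{lemma}

\begin{proof}
If $S\subseteq G$, assign each edge of $S$ to a planted set containing it. This gives a partition $\pi$ and distinct planted sets $X_B\supseteq B$, and a union bound proves the upper bound in \eqref{eq:cover}. For the lower bound, Harris' inequality gives $\P_\mu(S\subseteq G)\ge\prod_{B\in\pi}(1-e^{-\Lambda(B)})$, and $1-e^{-x}\ge x/(1+x)$.

The first relation in \eqref{eq:NA} follows because $n_B\asymp n^{v(B)}$. For the second, regularity gives $\mu(B)\le M_B\lesssim A_B$. Moreover, by combining partitions of the blocks,
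\begin{align}
\frac{A_F}{n^{v(F)}}\ge\prod_{B\in\pi}\frac{A_B}{n^{v(B)}}\qquad\text{for every }\pi\vdash F.\label{eq:super}
\end{align}
These facts give both directions.
\end{proof}

For a function $f$ on graphs, define the commuting operators
\[
\nabla_Xf(G)=f(G\cup X)-f(G)\,,\qquad D_S=\prod_{e\in S}\nabla_{\{e\}}\,.
\]
Since $I+\nabla_X=\prod_{e\in X}(I+\nabla_{\{e\}})$, we have
\begin{align}
\nabla_X=\sum_{\emptyset\ne S\subseteq X}D_S\,.\label{eq:expand}
\end{align}
Let $\overline\nabla_F$ and $\overline D_F$ be the averages of $\nabla_S$ and $D_S$ over $S\in\cC(F)$. Then $\overline\nabla_H=\sum_FN(F;H)\overline D_F$. The operator $\nabla_X$ is the add-one-point difference operator of the underlying Poisson process. The Fock space identity therefore takes the following form.

\begin{lemma}[{\cite[Theorem 1.1]{lp}}]\label{lem:fock}
For every real function $f$ on graphs,
\[
\Var_\mu(f)=\sum_{j\ge1}\frac1{j!}\sum_{X_1,\dots,X_j}\lambda(X_1)\cdots\lambda(X_j)\,\big(\E_\mu\nabla_{X_1}\cdots\nabla_{X_j}f\big)^2\,.
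\]
\end{lemma}

The next lemma is the main step. It shows that the accidental copies of $F$ mask a change in the number of planted ones, whichever motifs they are assembled from.

\begin{lemma}\label{lem:key}
Let $\mu$ be $\kappa$-regular and let $\nu\ge\mu/2$ pointwise. Then for every $F\in\cH_k$ and every $f$,
\[
A_F(\mu)\,\big(\E_\nu\overline D_Ff\big)^2\lesssim\Var_\nu(f)\,.
\]
\end{lemma}

\begin{proof}
We use induction on $e(F)$. Write $A_T=A_T(\mu)$, and assume $A_F>0$. Let $B_1,\dots,B_j$ attain the maximum in \eqref{eq:A}. For a uniformly random injection $\varphi:V(F)\to[n]$, let
\[
g(\varphi)=\E_\nu\nabla_{\varphi(B_1)}\cdots\nabla_{\varphi(B_j)}f\,.
\]
There are of order $n^{v(F)}$ injections, and each tuple $(\varphi(B_1),\dots,\varphi(B_j))$ arises from at most $k!$ of them. Under $\nu$, the set $\varphi(B_i)$ has intensity at least $\mu(B_i)/(2n^{v(B_i)})$. Keeping only these tuples in Lemma \ref{lem:fock}, we get
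\begin{align}
\Var_\nu(f)\gtrsim A_F\,\E_\varphi g^2\ge A_F\,(\E_\varphi g)^2\,.\label{eq:bessel}
\end{align}
The blocks are disjoint, so \eqref{eq:expand} gives
\begin{align}
\E_\varphi g=\sum_{\emptyset\ne T_1\subseteq B_1,\,\dots,\,\emptyset\ne T_j\subseteq B_j}\E_\nu\overline D_{T_1\cup\dots\cup T_j}f\,.\label{eq:tri}
\end{align}
One term is $\E_\nu\overline D_Ff$. Every other term has $T=\bigcup_iT_i\subsetneq F$, and there are no such terms if $e(F)=1$.

We claim that $A_T\gtrsim A_F$ for these $T$. The quantity $\sum_iv(T_i)-v(T)$ is the sum over vertices $u$ of $(|\{i:u\in V(T_i)\}|-1)_+$. It is therefore at most $\sum_iv(B_i)-v(F)$. By \eqref{eq:super} and regularity,
\[
A_T\ge n^{v(T)-\sum_iv(T_i)}\prod_iA_{T_i}\ge\kappa^{-j}\,n^{v(F)-\sum_iv(B_i)}\prod_i\mu(B_i)=\kappa^{-j}A_F\,.
\]
By induction, each of the other terms in \eqref{eq:tri} is $\lesssim\sqrt{\Var_\nu(f)/A_F}$ in absolute value. So is the whole sum, by \eqref{eq:bessel}. The lemma follows.
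\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $M_F',N_F'$ for the quantities attached to $\mu'$. If $\rho=0$ then $\mu=\mu'$, so assume $\rho>0$.

\paragraph{Upper bound.} We first compare the two models. Let $M_B^+=M_B+M_B'$ and
\[
N_F^+=n^{v(F)}\max_{\pi\vdash F}\prod_{B\in\pi}\frac{M_B^+}{n^{v(B)}}\,.
\]
By \eqref{eq:NA}, $N_F+N_F'\le C_1N_F^+$ for a constant $C_1$. Call a pattern \emph{rare} if it contains some $B$ with $M_B^+\le4C_1\rho^2$, and \emph{common} otherwise. Subgraphs of common patterns are common. Every rare $H$ has $\mu(H)+\mu'(H)\lesssim\rho^2$.

Let $F$ be common, and let $\pi$ attain $N_F^+$. Refining a block $B\in\pi$ cannot increase the product, so $N_B^+=M_B^+$. Hence
\[
|M_B-M_B'|\le\rho\sqrt{C_1M_B^+}\le M_B^+/2\,,
\]
and both $M_B$ and $M_B'$ are at least $M_B^+/4$. Using $\pi$ in \eqref{eq:NA}, we conclude that
\begin{align}
\min(N_F,N_F')\gtrsim N_F^+\gtrsim N_F+N_F'+\rho^2\qquad\text{for common }F.\label{eq:common}
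\end{align}

Now interpolate. Let $\delta=\mu'-\mu$ and $\mu_t=\mu+t\delta$ for $t\in(0,1)$, and put $t_*=\min(t,1-t)$. Differentiating the Poisson probabilities gives, for any $f$,
\[
\frac{d}{dt}\E_{\mu_t}f=\sum_H\delta(H)\,\E_{\mu_t}\overline\nabla_Hf\,.
\]
Let $V=\Var_{\mu_t}(f)$. The term $j=1$ of Lemma \ref{lem:fock} shows that $\mu_t(H)(\E_{\mu_t}\overline\nabla_Hf)^2\le V$. Also $\mu_t(H)\ge t_*|\delta(H)|$. So a rare $H$ contributes at most $\sqrt{|\delta(H)|V/t_*}\lesssim\rho\sqrt{V/t_*}$ in absolute value.

The common $H$ together contribute $\sum_{F\text{ common}}\Delta_F\,\E_{\mu_t}\overline D_Ff$, where
\[
\Delta_F=\sum_{H\text{ common}}\delta(H)N(F;H)=M_F'-M_F+O(\rho^2)\,.
\]
By \eqref{eq:common}, $|\Delta_F|\lesssim\rho\sqrt{\min(N_F,N_F')}$. We apply Lemma \ref{lem:key} to $\nu=\mu_t$, with $\mu$ if $t\le1/2$ and with $\mu'$ otherwise. By \eqref{eq:NA}, this contribution is $\lesssim\rho\sqrt V$. We have shown that
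\[
\Big|\frac{d}{dt}\E_{\mu_t}f\Big|\lesssim\rho\,\sqrt{\Var_{\mu_t}(f)/t_*}\qquad\text{for every }f.
\]

Let $p_t$ be the probability mass function of $\P_{\mu_t}$. Its support does not depend on $t\in(0,1)$. At a given $t$, take $f=\dot p_t/p_t$ on this support. Then both the derivative and the variance equal the Fisher information $I(t)=\sum_G\dot p_t(G)^2/p_t(G)$. Thus $I(t)\lesssim\rho^2/t_*$, and
\[
h(\P_\mu,\P_{\mu'})\le\frac12\int_0^1\sqrt{I(t)}\,dt\lesssim\rho\,.
\]

\paragraph{Lower bound.} We use Theorem \ref{thm:est}, whose proof relies only on Eq.~\eqref{eq:cover} and Lemma \ref{lem:fock}. Let $F$ attain the maximum in \eqref{eq:rho}, and test by comparing $\widehat M_F$ with $(M_F+M_F')/2$. With $r=\lceil C/\min(1,\rho)^2\rceil$ independent graphs and $C$ large, both error probabilities are at most $0.1$. Therefore
\[
0.8\le\TV(\P_\mu^{\otimes r},\P_{\mu'}^{\otimes r})\le\sqrt r\,h(\P_\mu,\P_{\mu'})\,,
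\]
which is the lower bound. If $n\to\infty$ and $\rho\to\infty$, the same test with $r=1$ has vanishing error. \qed

\subsection{Proof of Corollary \ref{cor:trade}}

For $S\subseteq E(H)$, the sum of $(-1)^{e(H)-|T|}$ over $S\subseteq T\subseteq E(H)$ vanishes unless $S=E(H)$. Hence $M_H'=M_H+m$, and $M_F'=M_F$ for $F\ne H$. In particular $\mu'$ is $\kappa$-bounded. The assumption on $m$ gives $\mu'\ge\mu/2$, $\mu'(F)\le2\mu(F)$ for $F\ne H$, and $m\le A_T(\mu)$ for $T\subsetneq H$. So $\mu'$ is regular, with a constant depending only on $k$ and $\kappa$. By \eqref{eq:NA}, $N_H'\asymp N_H+m$, and Theorem \ref{thm:main} applies. \qed

\subsection{Proof of Proposition \ref{prop:large}}

We replace the copies one at a time, as is done for cliques in \cite{bbn}. Taking the union with an independent graph cannot increase total variation, so $\TV(\Q_{H,m},\Q_{H',m})\le m\,\TV(\Q_{H,1},\Q_{H',1})$. The density of $\Q_{H,1}$ with respect to $G(n,q)$ is
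\[
1+\sum_{S\ne\emptyset}\frac{N(S;H)}{n_S}\prod_{e\in S}\Big(\frac{\one\{e\in G\}}q-1\Big)\,.
\]
The products are orthogonal, with squared norms $((1-q)/q)^{|S|}$. Cauchy-Schwarz now gives \eqref{eq:hybrid}.

For the second statement, the terms with $v(F)\le3$ vanish. Let $k=n^{o(1)}$ bound the sizes of both motifs. If $v(F)=u$ then $N(F;H)/n_F\le(k/n)^u$, this ratio being the probability that a random copy of $H$ contains a given copy of $F$. Summing over the vertex sets of size $u$ in $H$, and over the edge sets they span,
\[
\sum_{F:\,v(F)=u}\frac{N(F;H)^2}{n_F}\Big(\frac{1-q}q\Big)^{e(F)}\le\Big(\frac{k^2}n\Big)^uq^{-\min(u^2,\,u\,d(H))}\,.
\]
This is at most $n^{-u+o(1)}$ for $u\le10/\eps$, and at most $n^{-\eps u/2}$ for all $u$ when $n$ is large. The same holds for $H'$. So the sum in \eqref{eq:hybrid} is at most $n^{-4+o(1)}$, while $m^2\le n^{4-2\eps}$. \qed

\section{Proofs: The estimator}

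In this section, constants $C$ depend only on $F$, $\kappa$ and $\eps$. For a nonempty edge set $S$, define
\[
\psi_S(G)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\frac{\one\{T\cap G=\emptyset\}}{a(T)}\,.
\]
For any fixed edge set $U$,
\begin{align}
\E_\mu\psi_S(G\cup U)=\sum_{T\subseteq S\setminus U}(-1)^{|S\setminus T|}=(-1)^{|S|}\,\one\{S\subseteq U\}\,.\label{eq:appell}
\end{align}
Identify $F$ with one of its copies in $[n]$, and let $s=e(F)$. For nonempty $B\subseteq F$, let $z(B)$ be the average of $\psi_S$ over $S\in\cC(B)$ and over the $r$ graphs. Put
\[
\sigma(B)^2=(k/n)^{v(B)}\,\P_\mu(B\subseteq G)\,.
\]

\begin{lemma}\label{lem:var}
We have $\E z(B)=0$ and $\E z(B)^2\le C\sigma(B)^2/r$.
\end{lemma}

\begin{proof}
The mean vanishes by \eqref{eq:appell} with $U=\emptyset$, so it is enough to treat $r=1$. Say that $(X_1,\dots,X_j)$ \emph{covers} $S$ if $S\subseteq\bigcup_iX_i$ and every $X_i$ shares an edge with $S$. By \eqref{eq:appell},
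\[
\E_\mu\nabla_{X_1}\cdots\nabla_{X_j}\psi_S=(-1)^{|S|}\sum_{I\subseteq[j]}(-1)^{j-|I|}\,\one\Big\{S\subseteq\bigcup_{i\in I}X_i\Big\}\,.
\]
This is at most $2^j$ in absolute value, and vanishes unless the tuple covers $S$. A tuple spans at most $jk$ vertices, so it covers at most $(jk)^{v(B)}$ copies of $B$. For $f=\sum_{S\in\cC(B)}\psi_S$ we thus have
\[
\big(\E_\mu\nabla_{X_1}\cdots\nabla_{X_j}f\big)^2\le4^j(jk)^{v(B)}\sum_{S\in\cC(B)}\one\{(X_1,\dots,X_j)\text{ covers }S\}\,.
\]
In a tuple that covers $S$, there is a partition $\pi\vdash S$ whose blocks lie in sets $X_i$ with distinct indices. These indices can be chosen in at most $j^s$ ways. Each remaining $X_i$ meets $S$, and such sets have total intensity at most $s\kappa$. By the lower bound in \eqref{eq:cover},
\[
\sum_{(X_1,\dots,X_j)\text{ covers }S}\ \prod_i\lambda(X_i)\le j^s(s\kappa)^j\sum_{\pi\vdash S}\prod_{B'\in\pi}\Lambda(B')\le Cj^s(s\kappa)^j\,\P_\mu(S\subseteq G)\,.
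\]
The series $\sum_jj^{s+v(B)}(4s\kappa)^j/j!$ converges. Lemma \ref{lem:fock} therefore gives $\Var_\mu(f)\le Ck^{v(B)}n_B\,\P_\mu(B\subseteq G)$. Dividing by $n_B^2$ and using $n_B\ge n^{v(B)}/C$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

By Lemma \ref{lem:var} and Chebyshev's inequality, there is a constant $t\ge1$ such that, with probability at least $1-\eps$,
\[
|z(B)|\le t\,\sigma(B)/\sqrt r\qquad\text{for all nonempty }B\subseteq F.
\]
We work on this event. Since $\sigma(B)\le k/n$ and $rn^2\ge Ck^2$, we also have $|z(B)|\le2^{-s-1}$.

Inverting the definition of $\psi_S$ and averaging over copies gives
\[
\frac{\widehat a(T)}{a(T)}=1+\sum_{\emptyset\ne B\subseteq T}z(B)\,.
\]
The absolute values of the terms $z(B)$ sum to at most $1/2$, so we may expand the logarithm. In the alternating sum over $T\subseteq F$, a product $z(B_1)\cdots z(B_j)$ survives only if $\bigcup_iB_i=F$. By \eqref{eq:inv} and \eqref{eq:est},
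\[
\frac{\widehat M_F-M_F}{n_F}=(-1)^s\sum_{j\ge1}\frac{(-1)^{j-1}}j\sum_{B_1\cup\dots\cup B_j=F}z(B_1)\cdots z(B_j)\,.
\]
Harris' inequality and $k\le n$ give $\sigma(B)\sigma(B')\le\sigma(B\cup B')$. In each product, choose at most $s$ factors whose sets already have union $F$. Their product is at most $t^s\sigma(F)/\sqrt r$ in absolute value, and each other factor is at most $2^{-s-1}$. There are at most $2^{sj}$ products of length $j$. Hence
\[
\frac{|\widehat M_F-M_F|}{n_F}\le\frac{t^s\sigma(F)}{\sqrt r}\sum_{j\ge1}2^{sj}\,2^{-(s+1)(j-s)}\le\frac{C\sigma(F)}{\sqrt r}\,.
\]
Finally, $n_F^2\sigma(F)^2=n_F(k/n)^{v(F)}N_F\le k^{v(F)}N_F$. \qed

\section{Proofs: Arbitrary background}

Concealment follows from a statement about general product measures. Let $\Omega$ be a finite set, and let $W\subseteq\Omega$ contain each $\omega$ independently with probability $q_\omega\in(0,1)$. Write $q^S=\prod_{\omega\in S}q_\omega$. Let $\cX$ be a family of nonempty subsets of $\Omega$, each of size at most $s$, with weights $\theta(X)>0$ summing to $\bar m$. Select each $X\in\cX$ independently with probability $p(X)=1-e^{-\theta(X)}$, independently of $W$. Let $\Pi$ be the union of the selected sets.

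\begin{lemma}\label{lem:factor}
Let $J\ge2$ be an integer. Assume that for every union $U$ of at most $J$ members of $\cX$,
\begin{align}
\sum_{X\in\cX:\,X\cap U\ne\emptyset}\frac{\theta(X)}{q^{X\cap U}}\le\frac1{8s}\,.\label{eq:overlap}
\end{align}
Then there is a random set $W_0$, independent of $\Pi$, such that the laws of $W$ and $W_0\cup\Pi$ are at total variation distance at most $8s\sqrt{\bar m\,2^{-J}}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a signed solution.} For $\cZ\subseteq\cX$ and $U\subseteq\Omega$, let
\[
Z(\cZ,U)=\sum_{\cY\subseteq\cZ}\frac{\prod_{X\in\cY}(-p(X))}{q^{(\bigcup\cY)\setminus U}}\,.
\]
Let $\cX(A)$ consist of the members of $\cX$ contained in $A$. Define a signed measure on subsets of $\Omega$ by
\[
\nu(A)=e^{\bar m}\,\P(W=A)\,Z(\cX(A),\emptyset)\,.
\]
For $S\subseteq R$ we have $\P(S\subseteq W\subseteq R)=q^S\,\P(W\subseteq R)$. Exchanging the sums over $A$ and $\cY$ therefore gives
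\[
\sum_{A\subseteq R}\nu(A)=e^{\bar m}\,\P(W\subseteq R)\prod_{X\in\cX(R)}(1-p(X))=\frac{\P(W\subseteq R)}{\P(\Pi\subseteq R)}\,.
\]
Equivalently, $\sum_A\nu(A)\P(A\cup\Pi\subseteq R)=\P(W\subseteq R)$. By M\"obius inversion,
\begin{align}
\sum_{A\subseteq R}\nu(A)\,\P(A\cup\Pi=R)=\P(W=R)\qquad\text{for all }R\subseteq\Omega.\label{eq:deconv}
\end{align}

\emph{Step 2: positivity.} Call $A$ \emph{good} if for every $\omega\in\Omega$,
\[
L_\omega(A)\equiv\sum_{X\in\cX(A):\,\omega\in X}\frac{\theta(X)}{q^X}\le\frac1{4s}\,.
\]
Subsets of good sets are good. Fix a good $A$, and put $w(X)=2\theta(X)/q^X\le1/2$ for $X\in\cX(A)$. We claim that for all $\cZ\subseteq\cX(A)$, $X\in\cZ$ and $U\subseteq\Omega$, writing $\cZ'=\cZ\setminus\{X\}$,
\begin{align}
0<(1-w(X))\,Z(\cZ',U)\le Z(\cZ,U)\le Z(\cZ',U)\,.\label{eq:lll}
\end{align}
We use induction on $|\cZ|$, starting from $Z(\emptyset,U)=1$. Splitting the sum according to whether $X\in\cY$,
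\begin{align}
Z(\cZ,U)=Z(\cZ',U)-\frac{p(X)}{q^{X\setminus U}}\,Z(\cZ',U\cup X)\,.\label{eq:rec}
\end{align}
Let $\cZ_0$ consist of the members of $\cZ'$ disjoint from $X$. Since $A$ is good and $|X|\le s$, the weights $w(X')$ over $X'\in\cZ'\setminus\cZ_0$ sum to at most $1/2$. So the product of $1-w(X')$ over these members is at least $1/2$. Removing them one at a time and using the induction hypothesis,
\[
0<Z(\cZ',U\cup X)\le Z(\cZ_0,U\cup X)=Z(\cZ_0,U)\le2Z(\cZ',U)\,.
\]
As $p(X)/q^{X\setminus U}\le w(X)/2$, Eq.~\eqref{eq:rec} yields \eqref{eq:lll}. In particular $\nu(A)>0$ for every good $A$.

\emph{Step 3: $W\cup\Pi$ is usually good.} Let $U$ be a union of at most $J$ members of $\cX$. The quantity $1/q^{U\cap\Pi}$ is at most the product of $1/q^{U\cap X}$ over the selected $X$. By \eqref{eq:overlap},
\[
\P(U\subseteq W\cup\Pi)=q^U\,\E\big[1/q^{U\cap\Pi}\big]\le q^U\prod_{X:\,X\cap U\ne\emptyset}\Big(1+\frac{\theta(X)}{q^{X\cap U}}\Big)\le2q^U\,.
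\]
Expand the $J$-th power of $L_\omega$, and write $U_i=X_1\cup\dots\cup X_i$. Then
\[
\E L_\omega(W\cup\Pi)^J\le2\sum_{X_1,\dots,X_J\ni\omega}\theta(X_1)\prod_{i=2}^J\frac{\theta(X_i)}{q^{X_i\cap U_{i-1}}}\le\frac2{(8s)^{J-1}}\sum_{X\ni\omega}\theta(X)\,,
\]
where we summed over $X_J,\dots,X_2$ in turn using \eqref{eq:overlap}. By Markov's inequality and a union bound over $\omega$,
\[
\P(W\cup\Pi\text{ is not good})\le(4s)^J\,\frac{2s\bar m}{(8s)^{J-1}}=16s^2\bar m\,2^{-J}\equiv\delta^2\,.
\]

\emph{Step 4: truncation.} We may assume $\delta<1$. Let $\cD$ be the family of sets $A$ with $\P(A\cup\Pi\text{ is good})\ge1-\delta$. This family is closed under taking subsets, and its members are good. By Step 3 and Markov's inequality, $\P(W\notin\cD)\le\delta$. Define the nonnegative measure
\[
\tau(R)=\sum_{A\in\cD}\nu(A)\,\P(A\cup\Pi=R)\,,
\]
whose total mass is $\nu(\cD)>0$. By \eqref{eq:deconv}, $\tau(R)=\P(W=R)$ for $R\in\cD$. For good $R$ we have $\tau(R)\le\P(W=R)$, because the terms omitted from \eqref{eq:deconv} are nonnegative. Summing over good $R$ gives $(1-\delta)\nu(\cD)\le1$.

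Let $W_0$ have law $\nu$ restricted to $\cD$ and normalized. For $R\in\cD$,
\[
\P(W_0\cup\Pi=R)=\tau(R)/\nu(\cD)\ge(1-\delta)\,\P(W=R)\,.
\]
The total variation distance is therefore at most $\delta+\P(W\notin\cD)\le2\delta$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:ER} and \ref{thm:general}}

We drop the index $n$, and set $\bar m=m\log n$ and $J=\lceil20\log n\rceil$. It suffices to conceal a Poisson number of copies with mean $\bar m$. Indeed this number is at least $m$ with probability $1-o(1)$, and the surplus copies can be made part of the background. In both concealment statements $m\le n^2$, and we will take $s=k^2\le n^2$. The error in Lemma \ref{lem:factor} is then $o(1)$, and it remains to check \eqref{eq:overlap}. Let $\varphi:V(H)\to[n]$ be a uniformly random injection.

\paragraph{Concealment in Theorem \ref{thm:ER}.} Let $\Omega$ be the set of vertex pairs, $\cX=\cC(H)$ and $\theta(X)=\bar m/n_H$. Put $x=n/(k\log n)^3$. A union $U$ of at most $J$ copies spans at most $Jk$ vertices. Suppose $\varphi(H)$ shares an edge with $U$, and let $V\subseteq V(H)$ be the set of endpoints of the edges that $\varphi$ sends into $U$. Then $|V|\ge2$, and a given $V$ occurs with probability at most $(Jk/n)^{|V|}$. Since $m\le\Phi_n(x)$, we have $q^{-|\varphi(H)\cap U|}\le x^{|V|}/m$. The left side of \eqref{eq:overlap} is thus at most
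\[
\frac{\bar m}m\sum_{u\ge2}k^u\Big(\frac{Jkx}n\Big)^u=\log n\sum_{u\ge2}\Big(\frac J{k\log^3n}\Big)^u=O\Big(\frac1{k^2\log^3n}\Big)\,.
\]
This is below $1/(8k^2)$ for large $n$.

For Remark \ref{rmk:exact}, take $s=e(H)$ and let $\bar m$ be the stated mean. Then $L_\omega(\Omega)=\bar m\,e(H)/(\binom n2q^{e(H)})\le1/(4s)$. Every set is good, so $\nu$ is itself a probability measure and \eqref{eq:deconv} is an exact decomposition.

\paragraph{Concealment in Theorem \ref{thm:general}.} Here we apply the lemma to the hidden variables. Let $\Omega$ be the family of edge sets $\omega$ with $\lambda(\omega)>0$, and let $W$ consist of those planted under $\P_\mu$. Thus $q_\omega=1-e^{-\lambda(\omega)}\asymp\lambda(\omega)$, and $G$ is the union of the members of $W$.

Let $B_1,\dots,B_j$ attain $A_H$, which is positive because $N_H\ge m$. Represent the copy $\varphi(H)$ by the subset $X(\varphi)=\{\varphi(B_1),\dots,\varphi(B_j)\}$ of $\Omega$, and put $\theta(X)=\bar m\,\P(X(\varphi)=X)$. For nonempty $I\subseteq[j]$, let $F_I=\bigcup_{i\in I}B_i$. The blocks $(B_i)_{i\in I}$ attain $A_{F_I}$, since otherwise the partition of $H$ could be improved. By \eqref{eq:NA},
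\[
\prod_{i\in I}q_{\varphi(B_i)}\asymp\frac{A_{F_I}}{n^{v(F_I)}}\gtrsim\frac\Phi{n^{v(F_I)}}\,.
\]
The members of $U$ span at most $Jk$ vertices. So the probability that $\varphi(B_i)\in U$ for all $i\in I$ is at most $(Jk/n)^{v(F_I)}$. Summing over $I$, the left side of \eqref{eq:overlap} is $\lesssim\bar mJ^k/\Phi=O(1/\log n)$.

Lemma \ref{lem:factor} now provides $W_0$, and we let $G_0$ be the union of its members. The union of the members of $\Pi$ is distributed as the union of a ${\rm Poisson}(\bar m)$ number of random copies of $H$, as required.

\paragraph{Detection.} In both theorems there is $F\subseteq H$ whose expected count $N_F$ under $\P_0$ satisfies $t\equiv m/N_F\to\infty$. If $N_F=0$, we reject when $F$ occurs. Otherwise there are two cases.

Suppose $N_F/n_F\le t^{-1/2}$. Let $m'=\lceil t^{1/4}N_F\rceil\le m$, and reject when $N(F;G)\ge m'/2$. Under $\P_0$ this has probability at most $2t^{-1/4}$. Under the alternative, the first $m'$ copies of $H$ supply $m'$ independent uniform elements of $\cC(F)$. The expected number of repetitions among them is at most $m'(m'-1)/n_F\le m't^{-1/4}$. So at least $m'/2$ are distinct with probability $1-o(1)$, and the test rejects whatever the background.

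Suppose instead $N_F/n_F>t^{-1/2}$. Then $m\ge\sqrt t\,n_F\ge\sqrt t\binom n2$. Under the alternative each pair is a non-edge with probability at most $e^{-\sqrt t}$, so the fraction of non-edges tends to zero in probability. Under $\P_0$ this fraction has mean bounded away from zero, and it concentrates by Lemma \ref{lem:var} with $B=K_2$. Counting edges therefore succeeds. \qed

\end{document}
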